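# The cost of resampling from the past in MCMC: sharp rates for arbitrary resampling times

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study Atchadé's sampler, which at prescribed times restarts a Markov chain from a uniformly chosen point of its own history. The times may be any deterministic sequence. The restart is followed by one step of the chain, or by none if the times are at least two apart. For a stationary start and a kernel that is geometrically ergodic in $L^2$, reversible or not, we determine the variance added by resampling, up to constant factors and a bounded remainder, for every square integrable function. It follows that resampling never lowers the asymptotic variance. For a centred function not annihilated by the restart kernel, the asymptotic variance is unchanged exactly when the times have density zero. The root-$n$ rate holds for all functions exactly when an explicit spectral index is below $1/2$. We also give optimal upper bounds under $V$-uniform ergodicity, and exact worst-case rates for bounded functions under polynomial mixing.

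**AMS subject classifications:** 60J22, 65C05, 60F05.

**Keywords and phrases:** Adaptive MCMC, resampling, asymptotic variance, tree-indexed Markov chains, Pólya urns.

## 1. Introduction

An MCMC run accumulates approximate draws from its target $\pi$, and it is tempting to feed them back into the simulation. Atchadé [1] analysed the simplest way of doing so. At times $\tau_1<\tau_2<\cdots$ the sampler picks a point of its history uniformly and moves it with a kernel $T$. At other times it follows a kernel $P$. For equally spaced times and $V$-uniformly ergodic $P$, Theorem 2.1 of [1] bounds the distance to stationarity by a power of $n$. It also bounds the mean square error when $T=P$ and every step is a resampling step. Simulations indicated that resampling slows the chain down, but the theorem gives only upper bounds, and their optimality was left open.

The equally spaced case is now better understood, because it is a Pólya urn with infinitely many colours [2, 11]. The strongest results we know are those of Janson, Mailler and Villemonais [9]. Under a drift condition with a moment of order $q>2$ and a spectral gap, they bound the mean square error by $n^{-\min(1,2\delta)}$ for all $\delta<1-\theta$, where $\theta$ is a spectral abscissa. They prove a central limit theorem for $\theta<1/2$, and limit theorems for $\theta\ge1/2$ when the dominant part of the spectrum consists of isolated eigenvalues. The threshold $1/2$ also appears in [4], and restarts separated by i.i.d. run lengths are studied in [12]. For a reversible chain indexed by a fixed tree, Rohe [14] expresses the variance through distances in the tree, and Weibel [15] proves that the path minimizes it. For general deterministic times, the only result we know is an upper bound on the distance to stationarity in the first version of [1].

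This paper treats arbitrary deterministic times and proves matching lower bounds. The main result, Theorem 2.2, concerns a stationary start and an $L^2$-geometrically ergodic kernel, which need not be reversible. When $T=P$, or $T=I$ with times at least two apart, the variance of the sum of $n$ draws exceeds that of the plain chain by a quantity comparable to an explicit sum of squares, up to a bounded remainder. The sum has one term for each resampling time. No isolated eigenvalue and no moment beyond the second is needed, so the result adds to [9] even for equal spacing. It yields necessary and sufficient conditions on the times for the root-$n$ rate and for asymptotic efficiency.

Section 2 describes the algorithm and states the error bounds. Section 3 uses them to decide which resampling times are safe, including for polynomially mixing chains. Section 4 concludes, and Section 5 contains the proofs.

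## 2. Resampling from the past

### 2.1. The algorithm

Let $P$ and $T$ be transition kernels on $(\mathcal X,\mathcal B)$ with invariant distribution $\pi$. A *schedule* is a sequence of integers $0=\tau_0<\tau_1<\cdots$. Its gaps are $m_k=\tau_{k+1}-\tau_k$. We omit the burn-in of [1], which only changes the initial distribution $\mu$.

**Algorithm 2.1.** *Draw $X_0\sim\mu$. For $i\ge1$:*

(i) *if $i\in\{\tau_1,\tau_2,\dots\}$, choose $p(i)$ uniformly in $\{0,\dots,i-1\}$ and draw $X_i\sim T(X_{p(i)},\cdot)$;*

(ii) *otherwise set $p(i)=i-1$ and draw $X_i\sim P(X_{i-1},\cdot)$.*

We write $T=P^s$, with $s\in\{0,1\}$, for the two standard choices $T=I$ and $T=P$. The symbol $\mathbb E_\mu$ refers to $X_0\sim\mu$, and $\mathbb E$ to $X_0\sim\pi$. In the latter case every $X_i$ has law $\pi$. Let $L_0^2$ be the space of centred functions in $L^2(\pi)$, with norm $\|\cdot\|$. For $f\in L^2_0$ put
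$$S_n(f)=\sum_{i=0}^{n-1}f(X_i),\qquad \pi_n(f)=\frac{S_n(f)}n,\qquad M_n(f)=\mathbb E\,[S_n(f)^2].$$
The mean square error is $M_n(f)/n^2$. The asymptotic variance of the plain chain is $\sigma^2(f)=\|f\|^2+2\sum_{j\ge1}\langle f,P^jf\rangle$.

Given $n$, let $K=K(n)=\max\{k:\tau_k<n\}$. The times $0,\dots,n-1$ split into blocks $0,\dots,K$. Block $k$ starts at $\tau_k$ and has length $\ell_k=\min(\tau_{k+1},n)-\tau_k$. Write $h_\ell(\lambda)=1+\lambda+\dots+\lambda^{\ell-1}$ and $H_\ell=h_\ell(P)$.

### 2.2. A toy example

Take $P=\lambda I+(1-\lambda)\pi$ with $0<\lambda<1$, and $T=P^s$. Put
$$q_k(\lambda)=\frac{\lambda^sh_{\ell_k}(\lambda)}{\tau_k},\qquad w_\ell(\lambda)=\sum_{0\le i,j<\ell}\lambda^{|i-j|},$$
and define the polynomials
$$b_n(\lambda)=\frac{\lambda^{s+\ell_K-1}h_{\ell_0}(\lambda)}{\tau_K}\prod_{j=1}^{K-1}\big(1+q_j(\lambda)\big)\qquad(n>\tau_1),$$
$$v_n(\lambda)=\sum_{k=0}^Kw_{\ell_k}(\lambda)\prod_{j=k+1}^K\big(1+2q_j(\lambda)\big).\tag{1}$$
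By Lemma 5.1 below, $X_{n-1}$ has law $\pi+b_n(\lambda)(\mu-\pi)$, and $M_n(f)=v_n(\lambda)\|f\|^2$.

For a constant gap $m$, let $\phi(\lambda)=\lambda^sh_m(\lambda)/m$. Then $q_j=\phi/j$ for $j<K$, and therefore
$$b_n(\lambda)\asymp n^{\phi(\lambda)-1},\qquad v_n(\lambda)\asymp\begin{cases}n,&\phi(\lambda)<1/2,\\ n\log n,&\phi(\lambda)=1/2,\\ n^{2\phi(\lambda)},&\phi(\lambda)>1/2.\end{cases}\tag{2}$$
We show next that this example is extremal for every schedule.

### 2.3. Theoretical discussion

For $V\ge1$ let $|f|_V=\sup|f|/V$. Let $L_V^\infty$ be the corresponding space, and $\|\cdot\|_V$ the associated norm on kernels and on signed measures. Let $\mathcal L_\mu^{(i)}$ be the law of $X_i$.

**Assumption (A):** *There is $V\ge1$ with $\pi(V)<\infty$ such that, for each $\alpha\in(0,1]$, $\|P^j-\pi\|_{V^\alpha}\le C_\alpha r_\alpha^j$ for all $j\ge0$, with $r_\alpha\in(0,1)$.*

This is the assumption of [1] without its a priori bound on $\sup_n\mathbb E_\mu V(X_n)$.

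**Theorem 2.1.** *Let $T=P^s$ and let the schedule be arbitrary.*

1. *Assume (A) and $\mu(V)<\infty$. For $n>\tau_1$ and centred $f\in L^\infty_{V^{1/2}}$,*
$$\|\mathcal L_\mu^{(n-1)}-\pi\|_V\le C_1\mu(V)\,b_n(r_1),\qquad \mathbb E_\mu S_n(f)^2\le C\mu(V)\,|f|_{V^{1/2}}^2\,v_n(r_{1/2}),$$
*where $C$ depends only on $P$ and $V$.*
2. *Assume (A), and let $\lambda$ be in the spectrum of $P$ on the centred functions of $L_V^\infty$. For $n>\tau_1$,*
$$\sup_x\|\mathcal L_{\delta_x}^{(n-1)}-\pi\|_V/V(x)\ge|b_n(\lambda)|.$$
3. *If $P$ is reversible and $f\in L_0^2$ has spectral measure $\nu_f$, then $M_n(f)=\int v_n\,d\nu_f$. No ergodicity is needed.*

*Proof.* See Section 5.1. □

By Section 2.2, both bounds in part 1 are attained up to constants, for every schedule.

**Remark 2.1.** The experiment in [1] uses the Random Walk Metropolis sampler for $N(0,1)$ with step size $0.1$, together with $f(x)=x$, $T=P$ and $m=10$. Here $\int\lambda\,d\nu_f=1-\frac12\mathbb E(X_1-X_0)^2\ge0.995$, so $\nu_f[0.995,1]>0$. The polynomial $v_n$ is increasing on $[0,1]$. It is nonnegative on $[-1,1]$, by part 3 applied to two-state chains. Since $\phi(0.995)\ge0.9725$, the mean square error is at least $cn^{-0.055}$. This proves the slowdown observed there.

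**Remark 2.2.** For general $T$ with $\|T-\pi\|_V\le1$, [1] states the rate $n^{\rho-1}$ with $\rho=\|T-\pi\|_V\,h_m(r_1)/m$. This can fail when $T$ and $P$ do not commute. Let $\pi$ be uniform on $\{-1,1\}^3$, and let $P$ send $x$ to $(x_2,x_3,\xi)$, with $\xi$ a fair sign. Let
$$T(x,\{y\})=\big(1+x_1\operatorname{sign}(y_1+y_2+y_3)\big)/8.$$
Since $P^3=\pi$, (A) holds with $V=1$ and $r_1=0.1$. Also $\|T-\pi\|_V=1$, so $\rho=0.37$ for $m=3$. But $f(x)=x_1$ satisfies $Tf=f/2$ and $TH_3f=3f/2$. Starting from $(1,1,1)$, the mean of $f(X_{3k})$ is therefore of order $k^{-1/2}$. The statement becomes correct with $\rho=\|(T-\pi)H_m\|_V/m$, by taking expectations in (8) below.

We now turn to two-sided bounds for each function, without reversibility.

**Assumption (G):** *There are $C_0<\infty$ and $\gamma\in(0,1)$ such that $\|P^jf\|\le C_0\gamma^j\|f\|$ for all $f\in L_0^2$ and $j\ge0$. Moreover, either $I-T$ is invertible on $L_0^2$, or $m_k\ge2$ for all $k\ge1$.*

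The first condition follows from (A) when $P$ is reversible [13] or $V$ is bounded, though not in general [10]. The second is then automatic for $T=P$. It excludes $T=I$ with $m=1$, for which the sampler never moves.

For fixed $n$ and $f\in L_0^2$, define the deterministic functions
$$g_K=f,\qquad g_{k-1}=\big(I+\tau_k^{-1}TH_{\ell_k}\big)g_k\qquad(1\le k\le K).\tag{3}$$

**Theorem 2.2.** *Let $f\in L_0^2$. In parts 1, 2 and 4 the schedule is arbitrary, subject to the stated assumptions.*

1. *Assume (G) and $T=P^s$. There are $c,C>0$, depending only on $P$, such that for all $n$*
$$c\sum_{k=1}^K\|Tg_k\|^2-C\|f\|^2\ \le\ M_n(f)-n\sigma^2(f)\ \le\ C\sum_{k=1}^K\|Tg_k\|^2+C\|f\|^2.\tag{4}$$
*Moreover, $\sum_{k=1}^K\|Tg_k\|^2\ge cK\|Tf\|^2$.*
2. *Assume (G), with general $T$. With constants depending only on $P$ and $T$,*
$$M_n(f)+n\|f\|^2\asymp n\|f\|^2+\sum_{k=0}^K\ell_k\|g_k\|^2.$$
3. *Let $T=P$ and $\tau_k=k$. For every kernel $P$ with invariant distribution $\pi$, and every $n\ge3$,*
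$$\frac1{16}\sum_{k=0}^{n-1}\|g_k\|^2\le M_n(f)\le\sum_{k=0}^{n-1}\|g_k\|^2.$$
4. *Assume (A), $T=P^s$, and $f\in L^\infty_{V^\alpha}$ for some $\alpha<1/2$. Then $M_n(f)\ge n\sigma^2(f)-C_f$, where $C_f$ depends neither on $n$ nor on the schedule.*

*Proof.* See Section 5.2. □

Parts 1 and 4 prove the claim of [1] that resampling does not help. Part 3 gives the exact order in the case covered by the $L^2$ bound of [1], with no assumption on the kernel.

## 3. Choosing the resampling times

Throughout this section $T=P^s$.

### 3.1. Geometrically ergodic chains

Let $\Sigma$ be the spectrum of $P$ on the complexification of $L_0^2$, which we assume is not $\{0\}$ as a space. Define
$$L_i(\lambda)=\operatorname{Re}\sum_{k\ge1:\ \tau_k<i}\frac{\lambda^sh_{m_k}(\lambda)}{\tau_k},\qquad \Lambda(i,n)=\max_{\lambda\in\Sigma}\big(L_n(\lambda)-L_i(\lambda)\big),$$
$$\Theta=\inf\Big\{\omega\in\mathbb R:\ \sup_{1\le i\le n}\big[\Lambda(i,n)-\omega\log(n/i)\big]<\infty\Big\}.$$
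The last supremum is over both $i$ and $n$.

**Theorem 3.1.** *Assume (G).*

1. *As $n\to\infty$,*
$$\sup_{f\in L^2_0,\ \|f\|\le1}M_n(f)=n^{o(1)}\max_{1\le i\le n}i\,e^{2\Lambda(i,n)}.$$
2. *$M_n(f)=O(n)$ for every $f\in L_0^2$ if and only if $\Theta<1/2$. In that case $S_n(f)/\sqrt{M_n(f)}\Rightarrow N(0,1)$ under the stationary start, for every $f\in L_0^2$ with $\sigma^2(f)>0$.*
3. *Let $f\in L_0^2$ with $Tf\ne0$. Then $M_n(f)/n\to\sigma^2(f)$ if and only if $K(n)/n\to0$. If $\sum_{k\ge1}1/\tau_k<\infty$, then $M_n(f)-n\sigma^2(f)\asymp K(n)$ for large $n$.*

*Proof.* See Section 5.3. □

**Remark 3.1.** For a constant gap, $\Theta=\max_\Sigma\operatorname{Re}\phi$, which is the $L^2$ analogue of the index in [9]. In general $\Theta$ detects bursts. Take $T=P$ and resample exactly at the integers in $\bigcup_j[2^{j^2},j2^{j^2})$. This set has logarithmic density zero, yet $\Theta\ge\max_\Sigma\operatorname{Re}\lambda$. So the root-$n$ rate fails whenever this maximum is at least $1/2$.

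### 3.2. Slowly mixing chains

For $\beta>0$, consider all state spaces, kernels $P$ and centred functions $f$ such that $|f|\le1$ and $\pi(|P^jf|)\le(1+j)^{-\beta}$ for all $j\ge0$. Reversibility is not required. Let $R_n(\beta)$ be the supremum of $M_n(f)/n^2$ over this class.

**Theorem 3.2.**

1. *For every schedule, $J_n\le R_n(\beta)\le2^\beta J_n$, where*
$$J_n=\frac1{n^2\,\Gamma(\beta)}\int_0^\infty v_n(e^{-u})\,u^{\beta-1}e^{-u}\,du.$$
2. *For a constant gap with $(m,s)\ne(1,0)$, we have $R_n(\beta)\asymp(\log n)^{-\beta}$. If $m_k\asymp k^{a-1}$ with $a>1$, then*
$$R_n(\beta)\asymp n^{-\min\{1,\ \beta(1-1/a)\}}.$$
3. *Suppose the gaps are nondecreasing. The schedule preserves the bound $M_n(f)=O(n)$, for every $P$ and $f\in L_0^2$ for which the plain chain satisfies it, if and only if $\liminf_k\tau_{k+1}/\tau_k>1$.*

*Proof.* See Section 5.4. □

Thus, for $\beta>1$, the schedule $\tau_k=\lceil k^a\rceil$ keeps the root-$n$ rate over the whole class exactly when $a\ge\beta/(\beta-1)$.

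## 4. Conclusion

Under (G), resampling with $T=I$ or $T=P$ has a cost that can be computed up to constants for any schedule. The cost is negligible for schedules of density zero, and it destroys the root-$n$ rate for some function once $\Theta$ reaches $1/2$. Without geometric ergodicity, even sparse schedules can be harmful.

Our lower bounds on the mean square error assume a stationary start. We have not proved (4) for nonreversible kernels that satisfy (A) but not (G). We have also not identified limit laws for irregular schedules with $\Theta\ge1/2$.

## 5. Proofs

### 5.1. Proof of Theorem 2.1

Let $T=P^s$. We use the tree representation familiar from urns [2, 11] and from [12]. Join each $i\ge1$ to $p(i)$ by an edge, of length $s$ if $i$ is a resampling time and of length $1$ otherwise. Let $d$ be the resulting distance and $|i|=d(0,i)$.

Given the tree, $X_i$ has law $\mu P^{|i|}$. If $z$ is the last common ancestor of $i$ and $j$, then
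$$\mathbb E_\mu[f(X_i)g(X_j)\mid\text{tree}]=\mu P^{|z|}\big(P^{d(z,i)}f\cdot P^{d(z,j)}g\big).\tag{5}$$
The next lemma extends classical computations for recursive trees [5].

**Lemma 5.1.** *We have $\mathbb E\lambda^{|n-1|}=b_n(\lambda)$ for $n>\tau_1$, and $\mathbb E\sum_{i,j<n}\lambda^{d(i,j)}=v_n(\lambda)$. Moreover, for $u\ge0$,*
$$v_n(e^{-u})\ge\max\{n,\ n^2e^{-2u\delta_n}\},\qquad\delta_n=\sum_{k=0}^K\frac{\ell_k^2}{\tau_k+\ell_k}.\tag{6}$$

*Proof.* Block $k\ge1$ is a path attached at a uniform earlier vertex. Its vertices lie at distances $s,\dots,s+\ell_k-1$ from that vertex. Adding the block therefore multiplies $\mathbb E\sum_i\lambda^{|i|}$ by $1+q_k$, which gives $b_n$. It also changes $v=\mathbb E\sum_{i,j}\lambda^{d(i,j)}$ into $(1+2q_k)v+w_{\ell_k}$, which gives (1).

Adding block $k$ raises the expected depth of a uniform vertex by
$$\frac{\ell_k}{\tau_k+\ell_k}\Big(s+\frac{\ell_k-1}2\Big)\le\frac{\ell_k^2}{\tau_k+\ell_k}.$$
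Block $0$ has mean depth at most $\ell_0$. So two uniform vertices are at expected distance at most $2\delta_n$, and Jensen's inequality gives the second bound in (6). The diagonal terms give the first. □

*Proof of Theorem 2.1.* By Lemma 5.1, $\mathcal L_\mu^{(n-1)}=\mu\,b_n(P)$, where $b_n$ has nonnegative coefficients with sum one. Applying (A) to each power of $P$ gives the first bound of part 1. The spectral mapping theorem gives part 2.

Under (A), $\sup_j\mu P^j(V)\le\pi(V)+C_1\mu(V)\le C\mu(V)$. So (5) with $g=f$ is at most $C\mu(V)|f|^2_{V^{1/2}}r_{1/2}^{d(i,j)}$ in absolute value. Summing over $i$ and $j$ gives the second bound.

If $\mu=\pi$ and $P$ is reversible, then (5) with $g=f$ equals $\int\lambda^{d(i,j)}d\nu_f$. This gives part 3. □

### 5.2. Proof of Theorem 2.2

Let $P_i=T$ if $i$ is a resampling time, and $P_i=P$ otherwise. For $i$ in block $k$ put $G_i=H_{\tau_k+\ell_k-i}\,g_k$. Put also
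$$u_k=TG_{\tau_k}=TH_{\ell_k}g_k,\qquad W=\sum_{k=1}^K\|u_k\|^2,\qquad W'=\sum_{k=1}^K\big(\|u_k\|^2-\mathbb E\,\pi_{\tau_k}(u_k)^2\big).$$
By Jensen's inequality every term of $W'$ is nonnegative.

By (3), $g_k-f=\sum_{j>k}u_j/\tau_j$. Hardy's inequality in dual form [8] states that $\sum_{i\ge1}(\sum_{j\ge i}x_j/j)^2\le4\sum_jx_j^2$. Taking $x_{\tau_k}=\|u_k\|$ and all other $x_j=0$ gives
$$\sum_{k=0}^K\ell_k\|g_k-f\|^2\le4W.\tag{7}$$

The martingale in the next lemma extends the one used in [1] for $m=1$.

**Lemma 5.2.** *Let $\mathcal F_i=\sigma(X_0,\dots,X_i)$. For any $P$ and $T$, and $i$ in block $k$,*
$$\mathbb E[S_n(f)\mid\mathcal F_i]=S_i(g_k)+G_i(X_i).\tag{8}$$
*Moreover,*
$$M_n(f)=\|G_0\|^2+\sum_{i=1}^{n-1}\big(\|G_i\|^2-\|P_iG_i\|^2\big)+W'\ \le\ \sum_{i=0}^{n-1}\|G_i\|^2,\tag{9}$$
$$nf=G_0+\sum_{i=1}^{n-1}(I-P_i)G_i.\tag{10}$$

*Proof.* Inside a block, $G_i=g_k+PG_{i+1}$. At the last point of a block, $G_i=g_k$. At $i=\tau_k$, the conditional mean of the right side of (8) given $\mathcal F_{i-1}$ is $S_{\tau_k}(g_k)+\pi_{\tau_k}(u_k)=S_{\tau_k}(g_{k-1})$. Hence the right side of (8) is a martingale. It equals $S_n(f)$ at $i=n-1$, which proves (8).

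Its initial value is $\xi_0=G_0(X_0)$. Its increments are
$$\xi_i=G_i(X_i)-\mathbb E[G_i(X_i)\mid\mathcal F_{i-1}].$$
The conditional mean here is $\pi_{\tau_k}(u_k)$ if $i=\tau_k$, and $PG_i(X_{i-1})$ otherwise. Since each $X_i$ has law $\pi$, summing the $\mathbb E\xi_i^2$ gives (9).

Finally, summing the relations for $G_i$ gives $\sum_iG_i=\sum_k\ell_kg_k+\sum PG_i$, where the last sum is over the $i\ge1$ that are not resampling times. Since $\sum_{k<j}\ell_k=\tau_j$, we have $\sum_k\ell_kg_k=nf+\sum_ju_j$. This is (10). □

Under (G), the operators $H_\ell$ are bounded on $L_0^2$ uniformly in $\ell$. So are their inverses $H_\ell^{-1}=(I-P)\sum_{j\ge0}P^{j\ell}$. In particular, (9) gives
$$M_n(f)\le C\sum_{k=0}^K\ell_k\|g_k\|^2.\tag{11}$$

**Lemma 5.3.** *Assume (G). There are $\omega<1$ and $c,C>0$, depending only on $P$ and $T$, such that*
$$M_n(f)\le Cn^{2\omega}\|f\|^2,\qquad W'\ge cW-C\|f\|^2.$$

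*Proof.* All operator norms are on $L_0^2$. Since $I-P$ is invertible and $\|g+Pg\|^2\le4\|g\|^2-\|g-Pg\|^2$, we have $\|I+P\|<2$. Grouping the terms of $H_\ell$ in pairs gives $\omega\in(1/2,1)$ with $\|H_\ell\|\le\omega\ell$ for all $\ell\ge2$.

If $I-T$ is invertible, then $\langle g,Tg\rangle\le\|g\|^2-\frac12\|g-Tg\|^2\le\omega\|g\|^2$, after increasing $\omega$. In that case $\|I+T/\tau\|^2\le1+2\omega/\tau+\tau^{-2}$.

Choose $L\ge1$ with $\sup_\ell\|H_\ell\|\le\omega L$. Under either alternative in (G),
$$\log\big\|I+\tau_j^{-1}TH_{m_j}\big\|\le\frac{\omega\min(m_j,L)}{\tau_j}+\frac1{\tau_j^2}\le\omega\log\frac{\tau_{j+1}}{\tau_j}+\frac C{\tau_j^2}.$$
The factor with index $K$ in (3) is bounded. Hence $\|g_k\|\le C(n/(i+1))^\omega\|f\|$ for $i$ in block $k$, and (11) gives the first claim.

It follows that there is $n_0\ge1$, depending only on $P$ and $T$, such that $\mathbb E\pi_i(g)^2\le\frac12\|g\|^2$ for all $i\ge n_0$ and $g\in L_0^2$. Let $k_0\le K$ be the largest index with $\tau_{k_0}<n_0$, and put $W^+=\sum_{k>k_0}\|u_k\|^2$. Then $W'\ge W^+/2$.

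By Cauchy–Schwarz, $\|g_{k_0}\|\le\|f\|+(2W^+)^{1/2}$. There are fewer than $n_0$ indices $1\le k\le k_0$, and (3) gives $\|u_k\|\le C\|g_{k_0}\|$ for each of them. Thus $W\le C(W^++\|f\|^2)$, which proves the second claim. □

The next identity is a Cramér–Rao argument in algebraic form. It is suggested by the efficiency of empirical averages for ordinary Markov chains [6]. Let $P^*$ be the adjoint of $P$ in $L^2(\pi)$. Let $\mathcal E(g,g')=\langle g,g'\rangle-\langle Pg,Pg'\rangle$, a nonnegative symmetric form, and write $\mathcal E(g)=\mathcal E(g,g)$.

**Lemma 5.4.** *Let $T=P^s$. Suppose that the series*
$$\hat f=\sum_{j\ge0}P^jf,\qquad\tilde f=\hat f+\sum_{j\ge1}P^{*j}f$$
*converge in $L^2(\pi)$. Let $\mathcal T$ be $\{1,\dots,n-1\}$, with the resampling times removed if $s=0$. Then*
$$M_n(f)-n\sigma^2(f)=(n-|\mathcal T|)\sigma^2(f)-\|\tilde f\|^2+\|G_0-\tilde f\|^2+\sum_{i\in\mathcal T}\mathcal E(G_i-\hat f)+W'.\tag{12}$$

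*Proof.* We have $(I-P^*)\tilde f=(I-P^*)\hat f+P^*f=(I-P^*P)\hat f$. Therefore $\langle(I-P)g,\tilde f\rangle=\mathcal E(g,\hat f)$ for every $g$. Taking $g=\hat f$ gives $\mathcal E(\hat f)=\langle f,\tilde f\rangle=\sigma^2(f)$.

The inner product of (10) with $\tilde f$ is now
$$n\sigma^2(f)=\langle G_0,\tilde f\rangle+\sum_{i\in\mathcal T}\mathcal E(G_i,\hat f).$$
By (9), $M_n(f)=\|G_0\|^2+\sum_{\mathcal T}\mathcal E(G_i)+W'$. Expanding the squares in (12) and using these two formulas proves the identity. □

*Proof of part 1.* The operator $T$ commutes with $H_\ell$, and $H_\ell^{\pm1}$ are uniformly bounded. Hence $W\asymp\sum_{k=1}^K\|Tg_k\|^2$. By (7),
$$K\|Tf\|^2\le2\sum_{k=1}^K\|Tg_k\|^2+8W\le CW,\tag{13}$$
which is the last assertion of part 1.

All terms on the right of (12) are nonnegative except $-\|\tilde f\|^2$, which is at least $-C\|f\|^2$. Lemma 5.3 now gives the lower bound in (4).

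For the upper bound, we show that each term of (12) is at most $C(W+\|f\|^2)$.

- We have $W'\le W$.
- By (7), $\|G_0-\tilde f\|^2\le C(\|f\|^2+\|g_0-f\|^2)\le C(\|f\|^2+W)$.
- The number $n-|\mathcal T|$ is $1$ if $s=1$ and $K+1$ if $s=0$. So the first term is at most $C\|f\|^2+CK\|Tf\|^2$, and (13) applies.
- For $i$ in block $k$ and $r=\tau_k+\ell_k-i\ge1$, we have $G_i-\hat f=H_r(g_k-f)-P^r\hat f$. By telescoping, $\sum_{r\ge1}\mathcal E(P^r\hat f)\le\|P\hat f\|^2\le C\|Tf\|^2$. Therefore
$$\sum_{i\in\mathcal T}\mathcal E(G_i-\hat f)\le C\sum_k\ell_k\|g_k-f\|^2+C(K+1)\|Tf\|^2,$$
and (7) and (13) apply. □

*Proof of part 2.* The upper bound is (11). For the lower bound, (7) gives $\sum_k\ell_k\|g_k\|^2\le2n\|f\|^2+8W$. By (9) and Lemma 5.3, $W\le C(M_n(f)+\|f\|^2)$. □

*Proof of part 3.* Write $M=M_n(f)$ and $D=\sum_k\|g_k\|^2$. Here $G_k=g_k$, and (9) reads
$$M=\|g_0\|^2+\sum_{k=1}^{n-1}\big(\|g_k\|^2-\mathbb E\pi_k(Pg_k)^2\big),\tag{14}$$
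with nonnegative terms. Thus $M\le D$.

For $k\ge2$, apply this upper bound with horizon $k$ to the function $Pg_k$. The functions (3) are then $P(I+P/k)^{-1}g_j$ for $j<k$. Their norms are at most $\frac k{k-1}\|g_j\|$, so $\mathbb E\pi_k(Pg_k)^2\le D/(k-1)^2$. Since $\sum_{k\ge3}(k-1)^{-2}<2/3$, (14) gives
$$M\ge D/3-\|g_1\|^2-\|g_2\|^2.$$

Next, $(I+P)g_2=(I+P/2)^{-1}g_0$, so
$$\mathbb E\pi_2(Pg_2)^2=\tfrac12\langle Pg_2,(I+P)Pg_2\rangle\le\|g_2\|\,\|g_0\|.$$
Keeping only $\|g_0\|^2$ and the term $k=2$ in (14) gives $M\ge\frac34\|g_2\|^2$. Since $\|g_1\|\le\frac32\|g_2\|$, we get $\|g_1\|^2+\|g_2\|^2\le\frac{13}3M$. Hence $16M\ge D$. □

*Proof of part 4.* We may take $\alpha>0$. By (A), $\|P^jf\|$ decays geometrically. So does
$$\pi(|P^{*j}f|)=\sup_{|g|\le1}\langle f,P^jg-\pi(g)\rangle\le C_\alpha r_\alpha^j\,\pi(|f|V^\alpha).$$
The functions $P^{*j}f$ are bounded in $L^{1/\alpha}(\pi)$, and $1/\alpha>2$. By Hölder's inequality they decay geometrically in $L^2(\pi)$ as well. Lemma 5.4 applies and gives the claim with $C_f=\|\tilde f\|^2$. □

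### 5.3. Proof of Theorem 3.1

For $1\le i\le n$, put $U_i(\lambda)=\prod_{j:\,i\le\tau_j<n}(1+q_j(\lambda))$. If $i-1$ lies in block $k$, then $g_k=U_i(P)f$. Hence $\sum_k\ell_k\|g_k\|^2=\sum_{i=1}^n\|U_i(P)f\|^2$.

Fix $\gamma_1\in(\gamma,1)$. On the disc $|\lambda|\le\gamma_1$, the polynomials $\lambda^sh_\ell(\lambda)$ and their derivatives are bounded uniformly in $\ell$. We have $|1+z|\le e^{\operatorname{Re}z+|z|^2/2}$ for all $z$, and $\log|1+z|=\operatorname{Re}z+O(|z|^2)$ for $|z|\le1/2$. So there is $i_0$ such that, on this disc,
$$|U_i|\le Ce^{L_n-L_i}\ \text{ for all } i,\qquad |U_i|\ge ce^{L_n-L_i}\ \text{ for } i\ge i_0.\tag{15}$$
The truncation of the last block changes only a bounded factor.

*Upper bounds.* The function $L_n-L_i$ has Lipschitz constant at most $C(1+\log(n/i))$ on the disc. Apply Cauchy's formula for $U_i(P)$ on a fixed contour that surrounds $\Sigma$ and lies close enough to it. For every $\varepsilon>0$ this gives
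$$\|U_i(P)\|\le C_\varepsilon\,e^{\Lambda(i,n)}(n/i)^\varepsilon.\tag{16}$$
Together with (11), this proves the upper bound in part 1. It also gives $M_n(f)=O(n)$ when $\Theta<1/2$.

*Lower bounds.* Let $M_n^*$ be the supremum in part 1. By Theorem 2.2(2), applied to real and imaginary parts, every complex unit vector $f$ satisfies $\sum_i\|U_i(P)f\|^2\le C(M_n^*+n)$. Each $\lambda\in\partial\Sigma$ is an approximate eigenvalue of $P$, so $\sum_i|U_i(\lambda)|^2\le C(M_n^*+n)$.

Fix such a $\lambda$, and put $x_i=e^{-2L_i(\lambda)}$ and $Z_n=\sum_{i=1}^nx_i$. We have $x_j\asymp x_i$ for $i/2\le j\le i$, and also for $i,j\le i_0$. With (15), this gives
$$Z_i\ge c\,i\,x_i,\qquad Z_n\le C(M_n^*+n)\,x_n,\tag{17}$$
uniformly in $\lambda$. Since $L_n-L_i$ is harmonic, its maximum over $\Sigma$ is attained on $\partial\Sigma$. Hence $i\,e^{2\Lambda(i,n)}\le C(M_n^*+n)$.

By (G), $P$ is not an isometry of $L_0^2$, so $\sigma^2(f)=\mathcal E(\hat f)>0$ for some $f$. Then (4) gives $M_n^*\ge cn$ for large $n$. This completes part 1.

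Now suppose that $M_n(f)=O(n)$ for every $f$. The uniform boundedness principle gives $M_n^*=O(n)$. We use the self-improvement argument behind Datko's stability theorem [3]. By (17), $Z_n\le Anx_n$ for all $n$, with $A\ge1$ independent of $\lambda$. Thus $Z_{n-1}\le(1-\frac1{An})Z_n$, and so $Z_i\le2(i/n)^{1/A}Z_n$. Using (17) again,
$$e^{2(L_n-L_i)}=x_i/x_n\le C(n/i)^{1-1/A}.$$
Therefore $\Theta\le\frac12-\frac1{2A}<\frac12$.

*The central limit theorem.* Let $\Theta<1/2$ and $\sigma^2(f)>0$. Then $M_n(f)\asymp n$ for large $n$, by (4) and the upper bound above. We apply the martingale central limit theorem [7, Corollary 3.1] to $S_n(f)=\sum_i\xi_i$. It suffices to check the Lindeberg condition and that
$$\frac1n\sum_i\big(\mathbb E[\xi_i^2\mid\mathcal F_{i-1}]-\mathbb E\xi_i^2\big)\to0\quad\text{in }L^1.\tag{18}$$

By (16), there is $\omega<1/2$ with $\mathbb E\xi_i^2\le\|G_i\|^2\le C(n/(i+1))^{2\omega}\|f\|^2$. The indices $i<\varepsilon n$ thus contribute $O(\varepsilon^{1-2\omega}n)$ to the variance. It is enough to check both conditions for the indices $i\ge\varepsilon n$, with $\varepsilon$ fixed.

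For these indices $G_i=F_i(P)f$, where $F_i$ is a polynomial with nonnegative coefficients and $F_i(\gamma_1)\le C_\varepsilon$. Hence
$$|G_i|\le C_\varepsilon\Psi,\qquad\Psi=\sum_{j\ge0}\gamma_1^{-j}|P^jf|\in L^2(\pi).$$
The $\xi_i^2$ are therefore uniformly integrable, which gives the Lindeberg condition.

By (5) and (G), any centred functions $\psi_i$ satisfy
$$\mathbb E\Big(\sum_{i<n}\psi_i(X_i)\Big)^2\le C_0^2\,v_n(\gamma)\max_i\|\psi_i\|^2.$$
Lemma 5.3, applied to the kernel of Section 2.2, shows that $v_n(\gamma)=o(n^2)$. By truncation, it follows that
$$\frac1n\sum_{i<n}\big(\psi_i(X_i)-\pi(\psi_i)\big)\to0\quad\text{in }L^1,\tag{19}$$
uniformly over all families $(\psi_i)$ dominated by a fixed integrable function.

If $i$ is not a resampling time, the conditional variance of $\xi_i$ is $\big(P(G_i^2)-(PG_i)^2\big)(X_{i-1})$. This function is dominated by $C_\varepsilon^2P(\Psi^2)$, so (19) applies to the sum of these terms.

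If $i$ is a resampling time, the conditional variance is $\pi_i(T(G_i^2))-\pi_i(TG_i)^2$. By (19) and Lemma 5.3, it differs from $\|G_i\|^2$ by $o(1)$ in $L^1$, uniformly for $i\ge\varepsilon n$. This proves (18) and completes part 2.

*Part 3.* Theorem 2.2(1) gives $M_n(f)-n\sigma^2(f)\ge cK\|Tf\|^2-C\|f\|^2$. So the condition $K(n)=o(n)$ is necessary.

Conversely, suppose $K(n)=o(n)$. Summation by parts gives $\sum_{i\le\tau_j<n}1/\tau_j\le C_\varepsilon+\varepsilon\log(n/i)$ for every $\varepsilon>0$. Hence, by (3),
$$\|g_k\|^2\le C(n/\tau_k)^{1/2}\|f\|^2\le C(n/k)^{1/2}\|f\|^2\qquad(k\ge1).$$
The sum in (4) is then $O(\sqrt{nK})=o(n)$. Finally, if $\sum1/\tau_k<\infty$, then $\|g_k\|\le C\|f\|$, and the sum in (4) is of order $K$. □

### 5.4. Proof of Theorem 3.2

We use the following reversible examples. Given a probability measure $\nu$ on $(0,\infty)$, let $\pi$ be the product of $\nu$ and the uniform law on $\{-1,1\}$. From $(u,y)$, the chain stays put with probability $e^{-u}$. Otherwise it draws a new state from the law proportional to $(1-e^{-u'})\pi(du',dy')$. For $f(u,y)=y$ we have $P^jf=e^{-ju}f$, and so
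$$M_n(f)=\int v_n(e^{-u})\,\nu(du).\tag{20}$$

*Part 1.* Lemma 5.1 gives $n^2J_n=\mathbb E\sum_{i,j<n}(1+d(i,j))^{-\beta}$. In (5), one of the two exponents is at least $d(i,j)/2$. For $(P,f)$ in the class, (5) with $\mu=\pi$ and $g=f$ is therefore at most $2^\beta(1+d(i,j))^{-\beta}$ in absolute value. This is the upper bound.

For the lower bound, let $\nu$ be the Gamma law with shape $\beta$ and rate $1$. Then $\pi(|P^jf|)=(1+j)^{-\beta}$, and (20) equals $n^2J_n$.

*Part 2.* By (6), $J_n\ge\max\{1/n,\ (1+2\delta_n)^{-\beta}\}$. For a constant gap, $\delta_n=O(\log n)$. For $m_k\asymp k^{a-1}$, we have $\tau_k\asymp k^a$ and $\delta_n=O(n^{1-1/a})$. This gives both lower bounds.

For the upper bounds, put $\lambda=e^{-u}$ and $\eta=1-\lambda\asymp\min(u,1)$. For a constant gap with $(m,s)\ne(1,0)$, we have $\phi(\lambda)\le1-\eta/m\le\omega:=1-\eta/(4m)$. Since $\omega\ge3/4$, formula (1) gives
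$$v_n(\lambda)\le C\sum_{k=1}^n(n/k)^{2\omega}\le Cn^{2\omega},$$
uniformly in $u$. Integrating yields $J_n=O((\log n)^{-\beta})$.

Now let $m_k\asymp k^{a-1}$ and $a'=a/(a-1)$. We have $q_j\le1/(\eta\tau_j)$ and $w_\ell\le2\ell/\eta$. With $k_\eta=\lceil\eta^{-1/(a-1)}\rceil$, it follows that $\sum_{j\ge k_\eta}q_j\le C$. Split (1) at $k_\eta$, and use the trivial bound $v_i\le i^2$ for the first part. This gives
$$v_n\le C(\tau_{k_\eta}^2+n/\eta)\le C(\eta^{-2a'}+n/\eta).$$
Since also $v_n\le n^2$,
$$v_n/n^2\le C\min\{1,(n\eta^{a'})^{-2}\}+C\min\{1,(n\eta)^{-1}\}.$$
The first term integrates to $O(n^{-\beta/a'}+n^{-2}\log n)$. The second integrates to $O(1/n)$ if $\beta>1$, and to $O(n^{-\beta}\log n)=O(n^{-\beta/a'})$ if $\beta\le1$. This proves part 2.

*Part 3.* Under the stationary start, each block is a stationary path of $P$. If the plain chain satisfies the $O(n)$ bound, Minkowski's inequality gives $M_n(f)^{1/2}\le C\sum_{k\le K}\sqrt{\ell_k}$. This is $O(\sqrt n)$ when $\liminf\tau_{k+1}/\tau_k>1$.

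Suppose instead that $m_k/\tau_{k+1}\to0$ along a subsequence. For $n=\tau_{k+1}$, monotonicity of the gaps gives
$$\delta_n\le\sum_{j\le k}m_j\min\Big(1,\frac{m_k}{\tau_{j+1}}\Big)\le\int_0^n\min\Big(1,\frac{m_k}t\Big)dt=m_k\Big(1+\log\frac n{m_k}\Big).$$
So we can choose $n_j$ with $1\le\delta_{n_j}\le8^{-j}n_j$. Let $\nu$ put mass proportional to $2^{-j}/\delta_{n_j}$ at the point $1/\delta_{n_j}$.

Then $\int(1-e^{-u})^{-1}\nu(du)<\infty$. Since $w_n(\lambda)\le2n/(1-\lambda)$, the plain chain satisfies the $O(n)$ bound. But (6) and (20) give
$$M_{n_j}(f)/n_j\ge c\,2^{-j}n_j/\delta_{n_j}\ge c\,4^j\to\infty.\qquad\square$$
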